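# How Much Label Noise Does α-Loss Tolerate? Threshold, Landscape, and Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\alpha>1$, the $\alpha$-loss of Sypherd et al., also known as generalized cross-entropy, is a common defense against label noise. We determine exactly how much noise it tolerates when a halfspace is learned from symmetric log-concave features. There is an explicit critical rate $\eta^*(\alpha)$, the same for every such distribution, which increases from $0$ at the log-loss to $1/2$ at the sigmoid loss. Below this rate, even with feature-dependent flips, the non-convex risk has no stationary point. Ordinary gradient descent on $n$ samples in dimension $d$ then reaches error $O(d\log n/n)$ and keeps it forever. Above this rate, both gradient descent and exact risk minimization can be inconsistent. The same formula, a ratio of two areas, gives the critical rate of a broad class of bounded losses. We also study an overparameterized Gaussian model in which the noisy labels can be interpolated. There, gradient descent never fits more than a vanishing fraction of the flipped labels if the noise rate is below $c(1-1/\alpha)^3$, and this order is tight.

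## I. Introduction

A classifier trained on partly wrong labels inherits its sensitivity to them from the loss function. Convex losses are easy to minimize, but arbitrarily little label noise can make their linear minimizers useless [3]. Bounded losses limit the influence of each example, but they are not convex, so it is unclear what gradient descent does with them.

Sypherd et al. [1] proposed to manage this tension with $\alpha$-loss, which moves from the log-loss at $\alpha=1$ to the sigmoid loss at $\alpha=\infty$. They proved calibration and generalization results and controlled the landscape for $\alpha$ near $1$. Their evidence for robustness was experimental, and larger noise rates called for larger $\alpha$. Zhang and Sabuncu [2] used the same loss with parameter $q=1-1/\alpha$. They observed a noise-dependent value of $q$ beyond which their networks did not overfit.

These observations raise three questions. How much noise does a given $\alpha$ tolerate? Does gradient descent realize that tolerance? Why should the loss help at all when the model can fit every noisy label? We answer the first two exactly for halfspaces with symmetric log-concave features. We answer the third, up to a constant factor in the noise rate, in a spiked Gaussian model.

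### A. Related Work

Exact noise tolerance is usually derived from a pointwise condition on the loss, such as symmetry [4], the asymmetric condition [5], or a small variation ratio [6]. No finite $\alpha$ satisfies these. Accordingly, the bound of [2] on the clean excess risk of the noisy minimizer is positive for every finite $\alpha$. Sypherd et al. [7] exhibit robust optima of $\alpha$-loss on the dataset of [3] and bound the noisy gradient in the logistic model, without identifying a critical rate. Our condition is an integral one, and it is both sufficient and necessary, apart from the critical rate itself.

The closest algorithmic work is by Diakonikolas, Kontonis, Tzamos, and Zarifis [8], [9]. They learn halfspaces under Massart and adversarial noise by projected SGD on the sigmoid loss. The temperature is tuned to the target accuracy $\epsilon$, and $\tilde O(d/\epsilon^4)$ samples are used. Their treatment of Massart noise relies on the derivative of the loss being even, which holds only at $\alpha=\infty$. Multi-phase localization algorithms [10]–[12] handle the same noise models and attain near-optimal sample complexity under Massart noise. We show that unmodified gradient descent on one fixed loss attains the optimal dependence on $d$ and $n$, up to a logarithm. As in [11]–[13], we measure progress by a perceptron-style comparison with the target.

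Gradient descent on the log-loss eventually fits all labels of a separable sample [14], [15]. George et al. [16] found a regime in which shallow ReLU networks do not fit flipped labels, because those examples stop activating the relevant neurons. In our linear model every example always has a nonzero gradient, and the effect comes from the loss. The model, and the view of its weak features as one private coordinate per example, come from work on benign overfitting [17], [18].

### B. Contributions

- We define the critical rate $\eta^*$ of a bounded margin loss. Below it, we prove that the noisy risk retains a fraction $1-\eta/\eta^*$ of the noiseless drift toward the target, at every parameter vector (Theorem 1).
- We prove that gradient descent attains the minimax rate, up to a logarithm, at every noise level below $\eta^*$. It needs no projection, regularization, temperature schedule, or stopping rule. Adversarially changing a further fraction $\tau$ of the labels costs $O(\tau)$ (Theorem 2).
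- We prove that $\eta^*$ cannot be increased for any isotropic symmetric log-concave distribution. It cannot be increased for this class even if flips are uniform (Theorem 3).
- In an overparameterized model, we prove that $\alpha$-loss avoids memorization for all time when $\eta\le cq^3$, and that this fails when $\eta>q^3/(q^3+3q+2)$ (Theorem 4).

All proofs are in the Appendix.

## II. α-Loss under Label Noise

### A. Setting

Let $X\in\mathbb R^d$ with $d\ge2$, let $u$ be a unit vector, and let $Y_0=\operatorname{sign}\langle u,X\rangle$ be the clean label. Given $X$, the observed label $Y$ equals $-Y_0$ with probability $\eta(X)\le\eta<1/2$, and equals $Y_0$ otherwise. The function $\eta(\cdot)$ is arbitrary and unknown. This is *Massart noise* of level $\eta$, and $\eta(\cdot)\equiv\eta$ gives uniform flips. Write
$$S=|\langle u,X\rangle|,\qquad Z=Y_0\langle\theta,X\rangle,\qquad \operatorname{err}(\theta)=\mathbb P[Z\le0].$$
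For a margin loss $\ell$, the noisy, clean, and empirical risks are
$$R(\theta)=\mathbb E\,\ell(Y\langle\theta,X\rangle),\qquad R_0(\theta)=\mathbb E\,\ell(Z),\qquad \hat R(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i\langle\theta,X_i\rangle).$$
Unlike [1], we center the features and do not restrict $\|\theta\|$.

**Definition 1.** A loss is *admissible* if $\ell(z)=\int_z^\infty\psi(v)\,dv$, where $\psi$ is positive and continuously differentiable, and:

1. for some $K$, we have $\psi(z)\le Ke^{-|z|/K}$ and $|\psi'(z)|\le K$ for all $z$;
2. the ratio $\psi(-z)/\psi(z)$ is nondecreasing.

We write $\bar\ell=\ell(-\infty)$. Let $\sigma(z)=1/(1+e^{-z})$ and $q=1-1/\alpha$. For $\alpha\in(1,\infty]$, the margin-based $\alpha$-loss of [1] is admissible, since
$$\ell(z)=\frac{1-\sigma(z)^q}{q},\qquad\psi(z)=\sigma(z)^q\sigma(-z),\qquad\frac{\psi(-z)}{\psi(z)}=e^{z/\alpha}.$$

### B. The Critical Noise Rate

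**Definition 2.** The *critical rate* of an admissible loss is $\eta^*=A/(A+B)$, where
$$A=\int_0^\infty\ell(z)\,dz=\int_0^\infty z\psi(z)\,dz,\qquad B=\int_0^\infty\big(\bar\ell-\ell(-z)\big)\,dz=\int_0^\infty z\psi(-z)\,dz.$$

Thus $A$ and $B$ are the two areas between the graph of $\ell$ and the step function $\bar\ell\,\mathbf 1\{z<0\}$. Condition 2 gives $A\le B$. For $\alpha$-loss,
$$\eta^*(\alpha)=\frac{\int_0^\infty(1-\sigma(z)^q)\,dz}{\int_0^\infty\big(1-\sigma(z)^q+\sigma(-z)^q\big)\,dz}.$$
This is increasing in $\alpha$, because $qA$ increases and $qB$ decreases with $q$. As $\alpha\downarrow1$, we have $A\to\pi^2/12$ and $B\sim q^{-2}$, so $\eta^*\sim\pi^2q^2/12$.

| $\alpha$ | $1^+$ | 1.5 | 2 | 3 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\eta^*(\alpha)$ | 0 | 0.084 | 0.176 | 0.284 | 0.340 | 0.423 | 0.5 |

The squared-error loss $\sigma(-z)^2$ is also admissible. Its critical rate is $1/2-1/(4\log2)\approx0.139$.

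To see why areas appear, take uniform flips and $\theta=ru$ with $r$ large. Only examples within $O(1/r)$ of the boundary distinguish $\ell$ from the step function, and their margins are almost uniformly spread. Hence $R(ru)$ differs from its limit by approximately a positive multiple of $((1-\eta)A-\eta B)/r$. The sign of this quantity decides whether training keeps sharpening the classifier. The next two sections show that it also governs the whole landscape.

## III. The Landscape below the Critical Rate

Call $X$ *symmetric unimodal* if $\mathbb E\|X\|<\infty$ and each two-dimensional marginal has an even density with convex superlevel sets. This covers all even log-concave densities, including centered Gaussians and the uniform law on a centered cube. It also covers multivariate Student distributions with finite mean.

Our main tool is the following inequality.

**Lemma 1.** *If $\ell$ is admissible and $X$ is symmetric unimodal, then for every $\theta\in\mathbb R^d$,*
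$$A\,\mathbb E[S\psi(-Z)]\le B\,\mathbb E[S\psi(Z)].$$

The left expectation measures how strongly flipped labels push $\theta$ away from $u$. The right one measures how strongly clean labels pull it toward $u$. Their ratio is at most $B/A$ at every angle and every scale.

**Theorem 1.** *Let $\ell$ be admissible, let $X$ be symmetric unimodal, and let $\eta<\eta^*$. Put $\Delta=1-\eta/\eta^*$. Then $\inf R=\bar\ell\,\mathbb P[Y\ne Y_0]$, and for every $\theta\in\mathbb R^d$,*
$$\langle-\nabla R(\theta),u\rangle\ge\Delta\,\langle-\nabla R_0(\theta),u\rangle=\Delta\,\mathbb E[S\psi(Z)]>0,\tag{1}$$
$$R(\theta)-\inf R\ge\Delta\,R_0(\theta)\ge\Delta\,\ell(0)\operatorname{err}(\theta).\tag{2}$$

In particular, $R$ has no stationary point, and the error tends to zero along every minimizing sequence. For symmetric losses, $\Delta=1-2\eta$ is the classical factor from [4]. Inequality (2) extends it to non-symmetric losses with no additive term.

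From here through Section IV, $X$ is isotropic, symmetric, and log-concave. The symbols $c,C$ denote positive constants that depend only on the loss.

The landscape analysis of [1] uses strictly local quasi-convexity (SLQC) [19]. A function $f$ is $(\epsilon,\kappa,\theta^\circ)$-SLQC at $\theta$ if either $f(\theta)-f(\theta^\circ)\le\epsilon$, or $\nabla f(\theta)\ne0$ and $\langle-\nabla f(\theta),\theta'-\theta\rangle\ge0$ whenever $\|\theta'-\theta^\circ\|\le\epsilon/\kappa$. In our setting this property holds for every $\alpha>1$, on an unbounded region.

**Corollary 1.** *Let $\eta<\eta^*$, $\epsilon>0$, and $M=C/(\Delta\epsilon)$. Then $R$ is $(\epsilon,\epsilon,Mu)$-SLQC at every $\theta$ with $\langle\theta,u\rangle\ge0$.*

## IV. Gradient Descent and Sharpness of the Critical Rate

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. Throughout, *gradient descent* means
$$\theta_{t+1}=\theta_t-\lambda\nabla\hat R(\theta_t),\qquad 0<\lambda\le\min\big\{1,\ (\|\psi'\|_\infty\|\hat\Sigma\|)^{-1}\big\},$$
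with $\theta_0=0$ unless stated otherwise.

### A. Below the Critical Rate

**Theorem 2.** *Let $\ell$ be admissible, $\eta<\eta^*$, and $\delta\in(0,1/2)$. Draw $n\ge2$ independent samples, and let an adversary who sees them change up to $\tau n$ labels. Put*
$$\varepsilon=\tau+\frac{d\log(n/\delta)}n.$$
*With probability at least $1-\delta$, gradient descent satisfies, for all $t\ge1$,*
$$\operatorname{err}(\theta_t)\le\frac{C}{\Delta^2(\lambda t)^{1/3}}+\frac{C\varepsilon}{\Delta^4}.$$
*The same bound holds from any initialization with $\|\theta_0\|\le c\Delta\min\{(\lambda t)^{1/3},\Delta^2/\varepsilon\}$.*

Error of order $d/n$ is unavoidable even without noise [20]. For fixed $\Delta$, the dependence on $d$ and $n$ is therefore optimal up to the logarithm. We have not optimized the power of $\Delta$. The algorithm uses neither $\eta$ nor $\tau$, and the guarantee holds for every later iterate.

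### B. Above the Critical Rate

Say that a loss *fails* on a distribution if there is $c_0>0$ such that both of the following hold:

- $R$ attains its infimum, and every stationary point of $R$ has error at least $c_0$.
- With probability tending to one as $n\to\infty$, gradient descent has $\liminf_t\operatorname{err}(\theta_t)\ge c_0/2$, with no adversary present.

**Theorem 3.** *Let $\ell$ be admissible and $\eta^*<\eta<1/2$.*

*(a) For every isotropic symmetric log-concave $X$ and every $u$, the loss fails for some Massart noise of level $\eta$.*

*(b) For some isotropic symmetric log-concave $X$ and some $u$, it fails for uniform flips of rate $\eta$.*

Theorems 2 and 3 give an exact lower end for the useful range of $\alpha$, called the "Goldilocks zone" in [1]. To withstand noise of level $\eta$, one should take $\alpha$ above the solution of $\eta^*(\alpha)=\eta$. For example, 40% noise is tolerated at $\alpha=8$ and is not tolerated at $\alpha=4$.

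**Remark 1.** Symmetry of $X$ is needed only for the exact constant. For every isotropic log-concave $X$, Theorems 1 and 2 hold with $\eta^*$ replaced by a positive number depending only on $\ell$. For $\alpha$-loss this number is at least $1/2-C/\alpha$, with $C$ absolute. See Appendix A.

## V. Memorization in an Overparameterized Model

When $d>n$, the empirical risk of any admissible loss can be driven to zero by fitting all the noisy labels. Robustness must then come from the training dynamics.

Let $X=(X^{(1)},\xi)$, where $X^{(1)}\sim N(0,1)$ and $\xi\sim N(0,(\kappa/D)I_D)$ are independent. Let $u=e_1$, and flip labels uniformly at rate $\eta$. The $D$ weak features have total variance $\kappa$ and carry no information about the label. We say that $\theta$ *fits* example $i$ if $Y_i\langle\theta,X_i\rangle>0$.

**Theorem 4.** *Fix $\alpha\in(1,\infty]$ and $\eta\in(0,1/2)$. Let $n\to\infty$ with $D\ge n$ and $\kappa\le1$, and suppose that $m=(\kappa n^2)^{1/3}$ satisfies $\log^2n\le m\le\sqrt D/\log n$. There is an absolute constant $c>0$ such that the following hold with probability tending to one.*

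*(a) If $\eta\le cq^3$, then for all $t\ge n/(\lambda\kappa)$, gradient descent on $\alpha$-loss fits at most $m\le n^{2/3}$ flipped labels, and*
$$\operatorname{err}(\theta_t)\le C_\alpha\sqrt{\kappa/D}.$$

*(b) Every $\theta$ that fits all the examples has $\operatorname{err}(\theta)\ge c\sqrt{\eta n/D}$.*

*(c) If $D\ge n^2\log^2n$ and*
$$\eta>\frac{q^3}{q^3+3q+2},$$
*then gradient descent on $\alpha$-loss fits at least $c_{\alpha,\eta}\,n$ flipped labels for all large $t$, where $c_{\alpha,\eta}>0$.*

For instance, take $D=n$, $\kappa=1/n$, and $\eta\le cq^3$. Every interpolating classifier has error bounded away from zero. This includes the late iterates of gradient descent on the log-loss [14]. It also includes every $\theta$ whose empirical $\alpha$-risk is below $\ell(0)/n$. Gradient descent on $\alpha$-loss never reaches these near-minimizers, and its error remains $O(1/n)$ forever.

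Parts (a) and (c) establish, in this model, the transition observed in [2]. The largest noise rate up to which the conclusion of (a) always holds is of order $q^3$, whereas $\eta^*$ is of order $q^2$. Resistance to memorization is thus a stronger requirement than tolerance at the population level. Even the symmetric sigmoid loss, for which $\eta^*=1/2$, memorizes in the regime of (c) once $\eta>1/6$.

## VI. Conclusions

For halfspaces with symmetric log-concave features, one ratio of areas determines the noise tolerance of an admissible loss. Below it, ordinary gradient descent is statistically near-optimal despite non-convexity. Above it, even exact optimization can fail. In the overparameterized model we located a second threshold up to a constant factor. Its exact value remains open, as do extensions to several classes, to classifiers with an intercept, and to neural networks.

## References

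[1] T. Sypherd, M. Diaz, J. K. Cava, G. Dasarathy, P. Kairouz, and L. Sankar, "A tunable loss function for robust classification: Calibration, landscape, and generalization," arXiv:1906.02314.

[2] Z. Zhang and M. R. Sabuncu, "Generalized cross entropy loss for training deep neural networks with noisy labels," NeurIPS, 2018.

[3] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," *Machine Learning*, 2010.

[4] A. Ghosh, N. Manwani, and P. S. Sastry, "Making risk minimization tolerant to label noise," *Neurocomputing*, 2015.

[5] X. Zhou et al., "Asymmetric loss functions for learning with noisy labels," arXiv:2106.03110.

[6] "Variation-bounded loss for noise-tolerant learning," arXiv:2511.12143.

[7] T. Sypherd, N. Stromberg, R. Nock, V. Berisha, and L. Sankar, "Smoothly giving up: Robustness for simple models," arXiv:2302.09114.

[8] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning halfspaces with Massart noise under structured distributions," arXiv:2002.05632.

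[9] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Non-convex SGD learns halfspaces with adversarial label noise," arXiv:2006.06742.

[10] P. Awasthi, M.-F. Balcan, and P. M. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[11] C. Zhang, J. Shen, and P. Awasthi, "Efficient active learning of sparse halfspaces with arbitrary bounded noise," NeurIPS, 2020.

[12] C. Zhang and Y. Li, "Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise," arXiv:2102.05312.

[13] S. Frei, Y. Cao, and Q. Gu, "Agnostic learning of halfspaces with gradient descent via soft margins," arXiv:2010.00539.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *JMLR*, 2018.

[15] S. Liu, J. Niles-Weed, N. Razavian, and C. Fernandez-Granda, "Early-learning regularization prevents memorization of noisy labels," arXiv:2007.00151.

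[16] E. George et al., "Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign?" arXiv:2306.09955.

[17] V. Muthukumar et al., "Classification vs regression in overparameterized regimes: Does the loss function matter?" *JMLR*, 2021.

[18] O. Shamir, "The implicit bias of benign overfitting," COLT, 2022.

[19] E. Hazan, K. Levy, and S. Shalev-Shwartz, "Beyond convexity: Stochastic quasi-convex optimization," NeurIPS, 2015.

[20] M.-F. Balcan and P. M. Long, "Active and passive learning of linear separators under log-concave distributions," arXiv:1211.1082.

[21] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. AMS*, 1955.

[22] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[23] A. Klivans, P. M. Long, and A. Tang, "Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions," RANDOM, 2009.

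[24] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[25] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, 2005.

## Appendix

### A. The Landscape below the Critical Rate

**Proof of Lemma 1.** Both sides are continuous in $\theta$, so we may assume that $\theta$ and $u$ are linearly independent. Let $p(s,z)$ be the density of $(\langle u,X\rangle,\langle\theta,X\rangle)$, and put
$$H(z)=\int_0^\infty s\,p(s,z)\,ds.$$
We first show that $H(z)/z$ is nonincreasing on $(0,\infty)$. Equivalently, $H(\beta z)\ge\beta H(z)$ for $z>0$ and $\beta\in(0,1)$.

By integrating over superlevel sets, it suffices to treat the case where $p$ is the indicator of a bounded symmetric convex set. We compare slices, as in the proof of Anderson's inequality [21]. If the slice at height $z$ is empty, there is nothing to prove. Otherwise it is an interval with center $a$ and half-length $w$, and
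$$H(z)=\int_0^w\big((a+v)_++(a-v)_+\big)\,dv=\int_0^w\big(a+\max\{|a|,v\}\big)\,dv.$$
The slice at height $-z$ has center $-a$ and the same length. By convexity, the slice at height $\beta z$ contains the open interval with center $\beta a$ and half-length $w$. The claim follows from
$$\beta a+\max\{\beta|a|,v\}\ge\beta\big(a+\max\{|a|,v\}\big).$$

Now let $g(z)=B\psi(z)-A\psi(-z)$. Since $\int_0^\infty zg(z)\,dz=0$, the function $g$ has a zero $z_0>0$. Condition 2 of Definition 1 gives $g\ge0$ on $(-\infty,z_0]$ and $g\le0$ on $[z_0,\infty)$. Since $p$ is even,
$$\mathbb E[Sg(Z)]=2\int_{\mathbb R}gH\ \ge\ 2\int_0^\infty zg(z)\frac{H(z)}z\,dz\ \ge\ \frac{2H(z_0)}{z_0}\int_0^\infty zg(z)\,dz=0.\qquad\blacksquare$$

**Proof of Theorem 1.** Conditioning on $X$ and applying Lemma 1,
$$\langle-\nabla R(\theta),u\rangle=\mathbb E\big[S\big((1-\eta(X))\psi(Z)-\eta(X)\psi(-Z)\big)\big]\ge\Big(1-\eta-\frac{\eta B}A\Big)\mathbb E[S\psi(Z)].$$
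The factor in parentheses is $\Delta$, which proves (1).

As $t\to\infty$, dominated convergence gives $R(\theta+tu)\to\bar\ell\,\mathbb P[Y\ne Y_0]$ and $R_0(\theta+tu)\to0$. Integrating (1) along this ray yields
$$R(\theta)-\bar\ell\,\mathbb P[Y\ne Y_0]\ge\Delta R_0(\theta).$$
This identifies $\inf R$. It also proves (2), since $\ell(z)\ge\ell(0)\mathbf 1\{z\le0\}$. $\blacksquare$

For the remaining results we use a standard fact [22], [23]. In orthonormal coordinates, each two-dimensional marginal of an isotropic log-concave vector has a density satisfying
$$c\,\mathbf 1\{\|x\|\le c\}\le p(x)\le Ce^{-c\|x\|},\tag{3}$$
with absolute constants.

Let $\varphi$ be the angle between $\theta$ and $u$, chosen arbitrarily if $\theta=0$. Let $\theta^\perp$ be the component of $\theta$ orthogonal to $u$. Define
$$\rho=1+\|\theta\|,\qquad h=\frac{1+\|\theta^\perp\|}{\rho},\qquad W=e^{-|\langle\theta,X\rangle|/K},\qquad\mathcal E(\theta)=R(\theta)-\inf R.$$
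Then $h\le1$, $h$ is $2$-Lipschitz in $\theta$, and $\max\{1/\rho,\sin\varphi\}\le h\le1/\rho+\sin\varphi$.

**Lemma 2.** *If $X$ is isotropic and log-concave, then for every $\theta$:*

1. *$\mathbb E(WS)^k\le k!\,(Ch)^k/\rho$ for all integers $k\ge1$, and $\mathbb E\sqrt W\le C/\rho$;*
2. *$\mathbb E[S\psi(Z)]\ge ch/\rho$ and $R_0(\theta)\ge c/\rho$;*
3. *$\mathbb P[|\langle\theta,X\rangle|\le v]\le C(1+v)/\rho$ for $v\ge0$, and $\operatorname{err}(\theta)\le Ch$ if $\langle\theta,u\rangle\ge0$.*

*Proof.* Choose coordinates with $\langle\theta,X\rangle=\|\theta\|x_1$ and $\langle u,X\rangle=x_1\cos\varphi+x_2\sin\varphi$. Then $S\le h(\rho|x_1|+|x_2|)$. By (3), $\sqrt W\,p(x)\le Ce^{-c(\rho|x_1|+|x_2|)}$. Since $W^k\le\sqrt W$, integration gives part 1.

On a rectangle $|x_1|\le c/\rho$, $|x_2|\le c$, the quantities $p$, $\psi(Z)$, and $\ell(Z)$ are bounded below. By Jensen's inequality, the Lebesgue average of $S$ over this rectangle is at least $c\max\{|\cos\varphi|/\rho,\sin\varphi\}$, which is at least a constant times $h$. This gives part 2.

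The first bound in part 3 follows from (3). For the second, when $\theta\ne0$ the error region consists of two wedges of angle $\varphi\le\pi/2$. By (3), it has probability at most $C\varphi\le Ch$. When $\theta=0$, we have $h=1$. $\blacksquare$

We record two consequences. First, $|z|\psi(z)\le Ce^{-|z|/(2K)}$, so for either value of the label $y$,
$$\big|\psi(y\langle\theta,X\rangle)\,\langle\theta,X\rangle\big|\le C\sqrt W.\tag{4}$$
Second, define the events $E_v=\{Y\langle\theta,X\rangle<v\}$ and $E_*=\{Y\ne Y_0\}$. Then
$$\ell(Y\langle\theta,X\rangle)-\bar\ell\,\mathbf 1_{E_*}=\int\psi(v)\,(\mathbf 1_{E_v}-\mathbf 1_{E_*})\,dv.\tag{5}$$
We have $\mathbb P[E_v\triangle E_*]\le\operatorname{err}(\theta)+\mathbb P[|\langle\theta,X\rangle|\le|v|]$. Hence, for $\eta<\eta^*$,
$$\mathcal E(\theta)\le V(\theta):=\int\psi(v)\,\mathbb P[E_v\triangle E_*]\,dv\le C\big(\operatorname{err}(\theta)+1/\rho\big).$$
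Lemma 2 and (2) now give
$$V(\theta)\le C\mathcal E(\theta)/\Delta\ \text{ for all }\theta,\qquad\mathcal E(\theta)\le Ch\ \text{ if }\langle\theta,u\rangle\ge0.\tag{6}$$

**Proof of Corollary 1.** Part 1 of Lemma 2, with any unit vector in place of $u$, gives $\|\nabla R(\theta)\|\le C/\rho$. By (1), (4), and Lemma 2,
$$\langle-\nabla R(\theta),Mu-\theta\rangle-\|\nabla R(\theta)\|\ge(c\Delta Mh-C)/\rho.$$
If the right side is nonnegative, the second SLQC alternative holds with radius $1$. Otherwise $h\le C/(\Delta M)$, and (6) gives $\mathcal E(\theta)\le\epsilon$ once the constant in $M$ is large enough. $\blacksquare$

**Proof of Remark 1.** Lemma 2 does not use symmetry. It gives $\mathbb E[S\psi(-Z)]\le\Gamma\,\mathbb E[S\psi(Z)]$ with $\Gamma$ depending only on $\ell$. The proofs of Theorems 1 and 2 use symmetry only through Lemma 1, so they hold with $1/(1+\Gamma)$ in place of $\eta^*$. For $\alpha\ge2$, we have $\psi(-z)-\psi(z)\le|z|e^{-|z|/2}/\alpha$ and $\psi(z)\ge e^{-|z|}/4$. The estimates of Lemma 2 with $K=4$ then give $\Gamma\le1+C/\alpha$. $\blacksquare$

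### B. Gradient Descent below the Critical Rate

The step size is at most the inverse smoothness constant of $\hat R$, and $0\le\hat R\le\bar\ell$. Therefore
$$\hat R(\theta_{t+1})\le\hat R(\theta_t)-\frac\lambda2\|\nabla\hat R(\theta_t)\|^2,\qquad\sum_{t\ge0}\|\theta_{t+1}-\theta_t\|^2\le2\bar\ell.\tag{7}$$

Let $\hat{\mathbb E}$ and $\hat{\mathbb P}$ refer to the sample before the adversary acts, while $\hat R$ uses the altered labels. Put $\nu=d\log(n/\delta)/n$. We may assume $\varepsilon\le1$, so $d\le n$. We use two standard inequalities.

- *Bernstein's inequality* [24, Thm. 2.10]. If $\mathbb E|F|^k\le k!\,a^kp$ for all $k\ge2$, then $|\hat{\mathbb E}F-\mathbb EF|\le Ca(\sqrt{px/n}+x/n)$ with probability at least $1-2e^{-x}$.
- *The relative VC inequality* [25, Thm. 5.1]. For a class of VC dimension $O(d)$, with probability at least $1-\delta/2$, every set $E$ in the class satisfies $|\hat{\mathbb P}[E]-\mathbb P[E]|\le C(\sqrt{\nu\,\mathbb P[E]}+\nu)$.

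**Lemma 3.** *There is $c_1>0$ such that, with probability at least $1-\delta/2$, every $\theta$ with $\rho\le c_1\Delta^2/\varepsilon$ satisfies*
$$\langle-\nabla\hat R(\theta),u\rangle\ge c\Delta h/\rho,\qquad\langle-\nabla\hat R(\theta),\theta\rangle\le C/\rho.$$

*Proof.* Let $\Lambda=C_1/\Delta$. We will choose $C_1$ large and then $c_1$ small. We may assume that the stated range of $\theta$ is nonempty. Since $\varepsilon\ge1/n$, we then have $\Lambda\le n$, and $\rho\le n$ throughout the range. Define
$$F_1=\psi(Y\langle\theta,X\rangle)\,Y\langle u,X\rangle,\qquad F_2=(WS-\Lambda h)_+,\qquad F_3=h\sqrt W.$$
By Lemma 2, $\mathbb E|F_j|^k\le k!\,(Ch)^k/\rho$ for each $j$.

Take a $(\delta/n)^5$-net of the range, of size $e^{O(n\nu)}$. Apply Bernstein's inequality with $x=Cn\nu$ at every net point, with total failure probability at most $\delta/4$. Each $F_j$ is $Cn(1+\|X\|^2)$-Lipschitz in $\theta$. By Markov's inequality, $\hat{\mathbb E}\|X\|^2\le4d/\delta$ with probability at least $1-\delta/4$. Moving to the nearest net point therefore changes the averages by at most $Cn^{-3}\le Ch\nu$, and changes $h$ and $\rho$ by bounded factors. Hence, throughout the range,
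$$|\hat{\mathbb E}F_j-\mathbb EF_j|\le Ch\big(\sqrt{\nu/\rho}+\nu\big)\le C\sqrt{c_1}\,\Delta h/\rho.\tag{8}$$

For $j=3$, this gives $\hat{\mathbb E}\sqrt W\le C/\rho$. The second assertion follows from (4).

For the first assertion, (1) and Lemma 2 give $\mathbb EF_1\ge c\Delta h/\rho$. Changing a label changes $F_1$ by at most $2KWS\le2K(\Lambda h+F_2)$. Thus
$$\langle-\nabla\hat R(\theta),u\rangle\ge\hat{\mathbb E}F_1-2K\big(\Lambda h\tau+\hat{\mathbb E}F_2\big).$$
Here $\Lambda h\tau\le C_1c_1\Delta h/\rho$, and
$$\mathbb EF_2\le\frac{\mathbb E(WS)^2}{\Lambda h}\le\frac{C}{C_1}\cdot\frac{\Delta h}\rho.$$
Combining these bounds with (8), and choosing $C_1$ and then $c_1$, finishes the proof. $\blacksquare$

**Lemma 4.** *With probability at least $1-\delta/2$, for all $\theta,\theta'\in\mathbb R^d$,*
$$\hat R(\theta')\le\hat R(\theta)\quad\Longrightarrow\quad\mathcal E(\theta')\le3\mathcal E(\theta)+C\varepsilon/\Delta.$$

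*Proof.* Each $E_v$ is an affine halfspace in the variable $YX$, and $E_*$ is fixed. So the sets $E_v\setminus E_*$ and $E_*\setminus E_v$ form a class of VC dimension $O(d)$. Apply the relative VC inequality inside (5), followed by Jensen's inequality. The adversary changes the empirical risk by at most $\bar\ell\tau$. Using (6), we obtain for all $\theta$
$$\big|\hat R(\theta)-\bar\ell\,\hat{\mathbb P}[E_*]-\mathcal E(\theta)\big|\le C\big(\sqrt{\nu V(\theta)}+\varepsilon\big)\le\tfrac12\mathcal E(\theta)+C\varepsilon/\Delta.$$
Apply this at both $\theta$ and $\theta'$. $\blacksquare$

**Proof of Theorem 2.** Work on the events of Lemmas 3 and 4, and fix $t$. Put
$$M=c_2\min\{(\lambda t)^{1/3},\Delta^2/\varepsilon\},\qquad h_0=\frac{C_2}{\Delta M},$$
where $c_2=\min\{c_1/5,1/3\}$. By Lemma 3, we can choose $C_2\ge1$ so that
$$\langle-\nabla\hat R(\theta),Mu-\theta\rangle\ge\frac1{5M}\qquad\text{whenever }\rho\le5M\text{ and }h>h_0.\tag{9}$$

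We must show that $\operatorname{err}(\theta_t)\le Ch_0/\Delta$. This is trivial unless $h_0$ is smaller than a constant of our choice. So assume $h_0\le1/4$ and $M^2\ge\max\{1,\bar\ell\}$. The condition on the initialization can be taken to be $\|\theta_0\|\le1/(2h_0)$, which is at most $M$.

Let $T$ be the first index with $h(\theta_T)\le h_0$. We claim that for every finite $j\le T$,
$$\|\theta_j-Mu\|^2\le4M^2+2\bar\ell-\frac{2\lambda j}{5M}.\tag{10}$$
Indeed, (10) at an earlier index implies $\rho\le5M$ there, so (9) applies at that index. Expanding the square at each earlier step and using (7) gives (10) at $j$.

It follows that $\lambda T\le15M^3\le\lambda t$. By Lemma 3, $\langle\theta_j,u\rangle$ is nondecreasing up to time $T$. The inequality $h(\theta_T)\le h_0$ implies
$$|\langle\theta_T,u\rangle|\ge1/h_0-1>\|\theta_0\|.$$
Hence $\langle\theta_T,u\rangle>0$, and (6) gives $\mathcal E(\theta_T)\le Ch_0$.

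Finally, $\hat R(\theta_t)\le\hat R(\theta_T)$ by (7). Lemma 4 and $\varepsilon/\Delta\le h_0$ give $\mathcal E(\theta_t)\le Ch_0$. Now apply (2). $\blacksquare$

### C. Sharpness of the Critical Rate

**Lemma 5.** *Suppose that $\eta^*<\eta'\le\eta(x)\le\eta<1/2$ for all $x$, and that $\nabla R(ru)\ne0$ for all $r>0$. Then the loss fails.*

*Proof.* Put $G(z)=z\big((1-\eta')\psi(z)-\eta'\psi(-z)\big)$. Then $\int_0^\infty G=(1-\eta')A-\eta'B<0$.

Let $r=\|\theta\|>0$, and let $p_1$ be the density of $\langle\theta,X\rangle/r$. It is even and log-concave. By (3), it is bounded above, and bounded below on a fixed neighborhood of $0$. Log-concavity then gives $0\le p_1(0)-p_1(v)\le Cv$ for $v\ge0$.

Given $X$, the margin $Y\langle\theta,X\rangle$ is negative with probability at least $\eta'$, almost surely. Therefore
$$\langle-\nabla R(\theta),\theta\rangle\le\frac2r\int_0^\infty G(z)\,p_1(z/r)\,dz\le\frac2r\Big(c\int_0^\infty G+\frac Cr\Big).$$
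The right side is negative for all $r\ge r_0$, where $r_0$ does not depend on the direction of $\theta$. So $R$ attains its infimum, and its stationary points form a compact set.

The origin is not stationary, since $\langle-\nabla R(0),u\rangle\ge(1-2\eta)\psi(0)\,\mathbb ES>0$. The stationary set thus avoids the closed ray $\{ru:r\ge0\}$. Off this ray, the error is continuous and positive. It therefore has a positive minimum $c_0$ on the stationary set.

Let $J=\sqrt{2\bar\ell}$ and $r_1^2=(r_0+J)^2+J^2$. By the uniform law of large numbers, $\nabla\hat R\to\nabla R$ uniformly on the ball of radius $r_1$, in probability. So with probability tending to one, $\langle\nabla\hat R(\theta),\theta\rangle\ge0$ on the shell $r_0\le\|\theta\|\le r_1$.

On that event, a step from the shell increases $\|\theta\|^2$ by at most the squared step length. By (7), each step has length at most $J$, and the squared lengths sum to at most $J^2$. Induction from the last visit to the inner ball gives $\|\theta_t\|\le r_1$ for all $t$.

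By (7), $\nabla\hat R(\theta_t)\to0$. By compactness, every point of the ball at which $\|\nabla R\|$ is sufficiently small has error at least $c_0/2$. Uniform convergence of the gradients completes the proof. $\blacksquare$

**Proof of Theorem 3.** *(a)* Write $\psi_+(z)=\psi(z)+\psi(-z)$ and
$$\Phi(r)=\frac{\mathbb E[S\psi(rS)]}{\mathbb E[S\psi_+(rS)]}.$$
This function is continuously differentiable on $(0,\infty)$. By Sard's theorem it has a regular value $\eta_0\in(\eta^*,\eta)$. The set $\Phi^{-1}(\eta_0)$ is then discrete, and hence countable.

Fix a unit vector $v\perp u$, and let $U=Y_0\langle v,X\rangle$. Define
$$b(X)=\operatorname{sign}\big(U-\operatorname{median}(U\mid S)\big).$$
The pair $(S,U)$ has a density, so $\mathbb E[b\mid S]=0$ and $\mathbb E[bU\mid S]>0$. Set $\eta(x)=\eta_0+\beta b(x)$. Then
$$\langle-\nabla R(ru),u\rangle=(\Phi(r)-\eta_0)\,\mathbb E[S\psi_+(rS)],$$
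which vanishes only for $r\in\Phi^{-1}(\eta_0)$.

For each such $r$, the quantity $\langle-\nabla R(ru),v\rangle$ is affine in $\beta$, with slope $-\mathbb E[bU\psi_+(rS)]\ne0$. So only countably many values of $\beta$ produce a stationary point on the ray. Choose any other $\beta$ with $\eta_0\pm\beta\in(\eta^*,\eta)$, and apply Lemma 5.

*(b)* Let $u=e_1$, let $N$ be standard normal, and put $g(z)=(1-\eta)\psi(z)-\eta\psi(-z)$. The function
$$F(r)=\mathbb E\big[|N|\,g(r|N|)\big]=\sqrt{2/\pi}\;r^{-2}\int_0^\infty zg(z)\,e^{-z^2/(2r^2)}\,dz$$
is real-analytic on $(0,\infty)$. It is positive near $0$ and negative for large $r$. So it has finitely many zeros $r_1,\dots,r_k$.

Consider the space of smooth, odd, compactly supported functions $f$ with $\mathbb E[Nf(N)]=0$. Since $g(0)>0$, no function $s\mapsto g(r_js)$ is a multiple of $s$. Hence each functional $f\mapsto\mathbb E[f(|N|)\,g(r_j|N|)]$ is nonzero on this space. A real vector space is not a finite union of proper subspaces, so we can choose $f$ on which none of them vanishes. Choose also a smooth, odd, compactly supported $\tilde f$ with $\mathbb E[N\tilde f(N)]\ne0$.

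Multiply the standard Gaussian density by $1+\beta f(x_1)\tilde f(x_2)$. For small $\beta>0$, the result is an even, log-concave, isotropic density, and its first coordinate is standard normal. Under uniform flips, $\langle-\nabla R(ru),u\rangle=F(r)$, and
$$\langle-\nabla R(r_ju),e_2\rangle=\beta\,\mathbb E[N\tilde f(N)]\;\mathbb E\big[f(|N|)\,g(r_j|N|)\big]\ne0.$$
Lemma 5 applies. $\blacksquare$

### D. Memorization in an Overparameterized Model

For $\alpha$-loss we have $|(\log\psi)'|\le1$ and
$$\tfrac14\min\{e^{-z},e^{qz}\}\le\psi(z)\le\min\{e^{-z},e^{qz}\}.\tag{11}$$

Write $\theta=(\theta^{(1)},w)$ and $S_i=|X_i^{(1)}|$. Let $\chi_i=1$ for clean examples and $\chi_i=-1$ for flipped ones. If $\theta^{(1)}>0$, then
$$\operatorname{err}(\theta)=\frac1\pi\arctan\frac{\sqrt{\kappa/D}\,\|w\|}{\theta^{(1)}},\tag{12}$$
and otherwise the error is at least $1/2$.

Put $\zeta=\lambda\kappa/n\le1$, and let $z_i(t)=Y_i\langle\theta_t,X_i\rangle$. The iterates have the form
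$$\theta_t=\frac1\kappa\sum_ia_i(t)Y_iX_i,\qquad a_i(0)=0,\qquad a_i(t+1)=a_i(t)+\zeta\psi(z_i(t)).$$
In particular, each $a_i$ is nondecreasing, and
$$\zeta\psi(z_i)\,e^{a_i(t)}\le e^{a_i(t+1)}-e^{a_i(t)}\le2\zeta\psi(z_i)\,e^{a_i(t)}.\tag{13}$$

Let $\mu=\max_{i,j}|\langle\xi_i,\xi_j\rangle/\kappa-\mathbf 1\{i=j\}|$. By Bernstein's inequality, $\mu\le C\sqrt{\log n/D}$ with probability tending to one. We have
$$z_i=\chi_i\theta^{(1)}S_i+a_i+e_i,\qquad|e_i|\le\mu\|a\|_1,\qquad\big|\kappa\|w\|^2-\|a\|_2^2\big|\le\mu\|a\|_1^2.\tag{14}$$

**Proof of Theorem 4(a).** In this proof $c,C$ are absolute and $n$ is large. Put $\omega=m/n$, so that $\omega\to0$, $\kappa=n\omega^3$, and $\zeta\le\omega^3$. Let $s_i=S_i/\omega$. Then $\theta_t^{(1)}S_i=Q_ts_i$, where
$$Q_t=\omega\theta_t^{(1)}=P_t-N_t,\qquad P_t=\frac1m\sum_{\text{clean}}a_i(t)s_i,\qquad N_t=\frac1m\sum_{\text{flipped}}a_i(t)s_i.$$

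Since $m\ge\log^2n$, Chernoff bounds on dyadic intervals and the law of large numbers give the following, with probability tending to one.

- For every $x\ge1$, at most $Cmx$ examples, and at most $C\eta mx$ flipped examples, have $s_i\le x$.
- For every $x\in[1,1/\omega]$, at least $cmx$ clean examples have $s_i\in[x,4x]$.
- We have $\sum_is_i\le m/\omega^2$ and $\sum_{\text{flipped}}s_i\le\eta m/\omega^2$.

The first item implies $\sum_{s_i\ge x}s_i^{-k}\le Cmx^{1-k}$ for $k=2,3$ and $x\ge1$. The same sum over flipped examples has an extra factor $\eta$.

Define
$$v_t=\zeta t,\qquad L_t=\log(e+v_t),\qquad b_t=\min\{v_t,1\}^{1/3}L_t.$$
Note that $a_i(t)\le v_t$ and $L_t\le b_t+2$. Also $|Q_t|\le\omega$ when $v_t\le\omega^3$. For a small absolute constant $\gamma\le1/64$, fixed in Step 3, we prove by induction that
$$\max_i|e_i(t)|\le L_t/4,\qquad\text{and}\qquad Q_t\ge\gamma b_t\ \text{ if }v_t\ge\omega^3.\tag{15}$$
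Assume (15) at all times $j<t$. In particular, $-\omega\le Q_j\le P_t$ at those times.

*Step 1: examples far from the boundary.* Let $\bar s=C_3/(q\gamma)$, with $C_3\ge4$ a large absolute constant. We claim that
$$a_i(t)\le2\omega^3+\tfrac12(\bar s/s_i)^3\le1\qquad\text{if }s_i\ge\bar s.\tag{16}$$
Times with $v_j<\omega^3$ contribute at most $2\omega^3$ to $a_i$. At a later time, as long as $a_i(j)\le1$, (14) and (15) give
$$\chi_iz_i(j)\ge\gamma b_js_i/2-2.\tag{17}$$
With $y=q\gamma s_i/2\ge2$, (11) then gives $\psi(z_i(j))\le e^2e^{-yb_j}$. Since $b_j$ is increasing, these times contribute at most
$$e^2\Big(\int_0^1e^{-yv^{1/3}}\,dv+\int_1^\infty(e+v)^{-y}\,dv\Big)\le Cy^{-3}.$$
For $C_3$ large, induction on $j$ proves (16).

*Step 2: examples near the boundary.* Suppose that $z_i(j)\ge a_i(j)-x$ for all $j<t$, where $x\ge0$. Then (11) and (13) give
$$a_i(t)\le\log(1+2v_te^x)\le x+2L_t.$$
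For $s_i<\bar s$, we may take $x=L_t$ if $i$ is clean and $x=\bar sP_t+L_t$ if it is flipped. Thus
$$a_i(t)\le3L_t\ \text{ (clean)},\qquad a_i(t)\le\bar sP_t+3L_t\ \text{ (flipped)}.\tag{18}$$
Summing (16) and (18) over clean examples gives $P_t\le C\bar s^2L_t$. Consequently,
$$\|a(t)\|_\infty\le C\bar s^3L_t,\qquad\|a(t)\|_1\le C\bar s^4mL_t.\tag{19}$$
Since $\mu m\to0$, the first part of (15) holds at time $t$. For the second part, assume $v_t\ge\omega^3$.

*Step 3: clean examples ensure $P_t\ge4\gamma b_t$.* Suppose not. Then $-\omega\le Q_j\le4\gamma b_t$ for all $j<t$.

If $v_t\le1$, put $x=v_t^{-1/3}$. Clean examples with $s_i\in[x,4x]$ have $|z_i(j)|\le6$ for all $j<t$, so $a_i(t)\ge cv_t$. Hence $P_t\ge cv_tx^2\ge cb_t$.

If $v_t>1$, clean examples with $s_i\in[1,4]$ have $|z_i(j)|\le a_i(j)+L_t/2$. By (11) and (13),
$$a_i(t)\ge\log\Big(1+\frac{v_t}{4\sqrt{e+v_t}}\Big)\ge cL_t.$$
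Again $P_t\ge cb_t$.

In both cases $c$ is independent of $\gamma$. Fixing $\gamma<c/4$ gives a contradiction.

*Step 4: flipped examples cannot cancel this.* If $v_t>1$, summing (16) and (18) over flipped examples gives
$$N_t\le C\eta\big(\bar s^3P_t+\bar s^2L_t+\omega\big).$$
If $v_t\le1$, put $x=\bar sv_t^{-1/3}$. Use $a_i\le v_t$ for $s_i<x$ and (16) for $s_i\ge x$. This gives
$$N_t\le C\eta\big(v_tx^2+\bar s^3/x+\omega\big)\le C\eta\bar s^2b_t.$$
By Step 3, both cases yield $N_t\le C\eta q^{-3}P_t$. For $\eta\le cq^3$, we obtain $Q_t\ge P_t/4\ge\gamma b_t$. This completes the induction.

*Conclusion.* If $t\ge n/(\lambda\kappa)$, then $v_t\ge1$ and $b_t=L_t>1$. By (17), no flipped example with $s_i\ge\bar s$ is fitted. The remaining flipped examples number at most $C\eta m\bar s\le m$. Moreover, $\theta_t^{(1)}\ge\gamma L_t/\omega$, while (14) and (19) give $\kappa\|w_t\|^2\le C_\alpha mL_t^2$. By (12),
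$$\operatorname{err}(\theta_t)\le C_\alpha\,\omega\sqrt{m/D}=C_\alpha\sqrt{\kappa/D}.\qquad\blacksquare$$

**Proof of Theorem 4(b).** We may assume $\theta^{(1)}>0$. Fitting a flipped example requires $|\langle w,\xi_i\rangle|>\theta^{(1)}S_i$. With probability tending to one, $\sum_{\text{flipped}}S_i^2\ge\eta n/2$. Also, an $n\times D$ standard Gaussian matrix with $D\ge n$ has norm at most $3\sqrt D$ with probability tending to one. Therefore
$$(\theta^{(1)})^2\,\eta n/2\le\sum_i\langle w,\xi_i\rangle^2\le9\kappa\|w\|^2.$$
Now apply (12). $\blacksquare$

**Proof of Theorem 4(c).** We fix the sample and let $t\to\infty$. Primed constants may depend on the sample and on $\lambda$. Unprimed constants depend only on $\alpha$ and $\eta$.

*Step 1: the limiting margins.* Put $\Psi_t=\sum_i\psi(z_i(t))$. The $X_i$ are almost surely linearly independent, so
$$c'\Psi_t\le\|\nabla\hat R(\theta_t)\|\le C'\Psi_t.$$
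By (7), $\Psi_t\to0$. Thus $|z_i|\to\infty$ with increments tending to zero, and each $z_i$ eventually keeps one sign.

Let $G_t=\hat R(\theta_t)-\lim_j\hat R(\theta_j)\ge0$. By (11), $G_t\le C'\Psi_t$ for large $t$. Then (7) gives $G_t-G_{t+1}\ge c'\Psi_t^2\ge c'G_t^2$, so $G_t\le C'/t$.

Since $|(\log\psi)'|\le1$, we also have $\Psi_t-\Psi_{t+1}\le C'\Psi_t^2$. Summing from $t$ to infinity gives $\Psi_t\le C'G_t\le C'/t$. By (11), each example satisfies one of the following for all large $t$:
$$z_i(t)\ge\log t-C'\qquad\text{or}\qquad z_i(t)\le-q^{-1}\log t+C'.\tag{20}$$

*Step 2: the terms $e_i$ are small.* We have
$$\|\theta_{j+1}\|^2-\|\theta_j\|^2=\frac2\kappa\sum_iz_i(j)\big(a_i(j+1)-a_i(j)\big)+\|\theta_{j+1}-\theta_j\|^2.$$
By (11), the terms with $z_i(j)>2\log(j+2)$ have a finite sum over $j$. Hence
$$\kappa\|\theta_t\|^2\le4\log(t+2)\,\|a(t)\|_1+C'.$$
Here $\mu n\to0$, so (14) gives $\kappa\|\theta_t\|^2\ge\|a(t)\|_1^2/(2n)$. Thus $\|a(t)\|_1\le9n\log t$ for large $t$. For any fixed $\epsilon\in(0,1/2)$ and all large $n$, it follows that $|e_i(t)|\le\epsilon\log t$ for large $t$.

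*Step 3: balance in the first coordinate.* Let $g=\liminf_t\theta_t^{(1)}/\log t$, which is finite by Step 2. By (14), a flipped example in the second case of (20) has $gS_i\ge1/q-\epsilon$. So every flipped example with $gS_i<1/q-\epsilon$ is eventually fitted.

It therefore suffices to prove $g\le g_0$ for a constant $g_0=g_0(\alpha,\eta)>0$. In that case all flipped examples with $S_i<1/(2g_0)$ are fitted, and there are at least $cn$ of them with probability tending to one.

Suppose that $g>g_0$. For a flipped example with $gS_i<1/q-\epsilon$, (14) and (20) give
$$\liminf_t\,a_i(t)/\log t\ge1-\epsilon+gS_i.$$
For a clean example, $z_i\ge a_i+(gS_i-2\epsilon)\log t$ for large $t$. Summing (13) gives
$$\limsup_t\,a_i(t)/\log t\le(1+2\epsilon-gS_i)_+.$$
Substitute these bounds into $\kappa\theta^{(1)}=\sum_i\chi_ia_iS_i$, use $a_i\ge0$ for the other flipped examples, and multiply by $g$. We obtain
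$$\kappa g^2\le\sum_{\text{clean}}f_+(gS_i)-\sum_{\text{flipped}}f_-(gS_i),\tag{21}$$
where, for $x\ge0$,
$$f_+(x)=x(1+2\epsilon-x)_+,\qquad f_-(x)=x(1-\epsilon+x)\,\mathbf 1\{x<1/q-\epsilon\}.$$

*Step 4: the balance is impossible.* At $\epsilon=0$,
$$\int_0^\infty\big((1-\eta)f_+-\eta f_-\big)=\frac{1-\eta}6-\eta\Big(\frac1{2q^2}+\frac1{3q^3}\Big).$$
This is negative exactly when $\eta>q^3/(q^3+3q+2)$. Fix $\epsilon>0$ small enough that the integral stays negative. The density of $S_i$ is continuous and positive at $0$. So, for $g_0$ large and each fixed $g\ge g_0$, the right side of (21) has expectation at most $-cn/g$.

The functions $f_\pm$ are bounded and supported in $[0,2/q]$, and their superlevel sets are intervals. Apply the relative VC inequality, with $\delta=1/n$, to the events $\{\chi=\pm1,\ S\in I\}$ for intervals $I$. This class has bounded VC dimension. With probability tending to one, and simultaneously for all $g\ge g_0$, the right side of (21) is at most
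$$-\frac{cn}g+C\sqrt{\frac{n\log n}g}+C\log n\le-\frac{cn}{2g}+C\log n.$$
Thus (21) implies $\kappa g^2+n/g\le C\log n$. On the other hand,
$$\kappa g^2+n/g\ge\big(\kappa g^2\,(n/g)^2\big)^{1/3}=m\ge\log^2n.$$
This is a contradiction for large $n$. Hence $g\le g_0$. $\blacksquare$
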